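# IDENTIFICATION OF MULTIDIMENSIONAL DIFFUSION PROCESSES FROM ONE STATIONARY DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A known force is applied to one coordinate of a diffusion in $R^d$, $d\ge2$. It is shown that, for a residual set of bounded continuous forces, the one resulting stationary density determines both the drift and the diffusion matrix. The drift is assumed locally Lipschitz, and the matrix positive definite with locally Hölder derivatives. No bounded force achieves this for Hölder drifts of exponent less than one.

Minimax $L^2$ rates for the drift are then obtained from $n$ independent stationary readings. Here the coefficients are periodic, the drift has known smoothness $\beta$, the unknown matrix has smoothness $\beta+1$, and the forces are bounded by one and may depend on $n$. With one force and $\beta>1$, the rate is $n^{-1/(2+d/\beta+4/(\beta-1))}$.

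With two forces the rate $n^{-1/(2+d/\beta+4/\beta)}$ is attained. No adaptively chosen sequence of forces does better, up to a logarithmic factor when $d=2$.

## TABLE OF CONTENTS

0) Introduction
1) Determination of $a$ and $m$ by the stationary density
2) The stationary density under an oscillating input
3) Estimation of $a$ and $m$
4) Lower bounds
5) Conclusion

## 0) Introduction

A nonlinear system driven by noise is often seen only through the distribution of its state in the stationary regime. For a scalar diffusion with known noise coefficient $\sigma$, [Banon 1976] showed that this is enough for identification. The drift equals $(\sigma^2p)'/2p$, where $p$ is the stationary density, and kernel estimates of $p$ and $p'$ give a consistent estimate of it. The first question left open in that memorandum is how to carry the procedure over to several dimensions.

There is a well-known obstruction. If $J$ is divergence free, adding $J/p$ to the drift does not change $p$. If the noise is also unknown, one observed function stands against $d(d+3)/2$ unknown ones.

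We show that an arbitrarily small known force removes the obstruction. Consider, in dimension $d\ge2$,

$$dX_t=\big(m(X_t)+u(X_t)e_1\big)dt+\sigma(X_t)dW_t. \tag{0-1}$$

The drift $m$ and the matrix $a=\sigma\sigma^T$ are unknown. The scalar function $u$, called the input, is a known external field acting on the first coordinate. A *stationary density* is a probability density solving, in the sense of distributions,

$$\tfrac12\sum_{i,j}\partial_i\partial_j(a_{ij}p)-\operatorname{div}\big((m+ue_1)p\big)=0. \tag{0-2}$$

The basic assumptions are:

$A_1$: $a$ is positive definite at every point and has locally Hölder first derivatives.

$A_2$: $m$ is locally Lipschitz.

The main result is that, for $u$ in a residual subset of $C_b(R^d)$ which does not depend on the system, $p$ determines $(a,m)$ among all pairs satisfying $A_1$ and $A_2$. No gradient, sparsity or parametric structure is assumed.

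Earlier work avoids the obstruction in several ways. Optimal drift estimation is known for scalar and for gradient systems (see [Dalalyan 2005], [Dalalyan and Reiss 2007]). The weak form of (0-2) was fitted to an empirical density in [Batz, Ruttor and Opper 2016]. General drifts can be estimated from the increments of a path [Nickl and Ray 2020], but increments are unavailable when each unit is read only once (see [Weinreb et al. 2018]). One density can suffice under restrictions on which coordinates enter each component of the drift [Schwank and Drton 2026].

Stationary laws under interventions are fitted in [Lorch, Krause and Schölkopf 2024]. Identifiability for that problem is studied in [Zweig et al. 2025], for linear systems and for parametric systems with small noise. For elliptic equations, [Bal and Uhlmann 2013] recover the coefficients, up to a gauge, from a number of solutions of order $d^2$. The result closest in spirit to ours is [arXiv:2612.19814], where the time-dependent family of marginals issued from a generic initial law determines the drift and the diffusion matrix. We know of no earlier result for a single stationary law without structural assumptions, nor of minimax rates in which the inputs are optimized.

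In section 1 we prove the main result, show that the Lipschitz exponent is sharp, and deduce a consistent estimate. We also give a version for degenerate noise. Sections 2 and 3 construct estimates with explicit rates for periodic coefficients, and section 4 gives the lower bounds.

**Notation.** Put $b=m-\frac12\operatorname{div}a$, where $(\operatorname{div}a)_i=\sum_j\partial_ja_{ij}$, and

$$\mathcal L_{a,b}f=\operatorname{div}\big(\tfrac12a\nabla f-bf\big).$$

Then (0-2) reads $\mathcal L_{a,b+ue_1}p=0$.

For $t>0$, let $j$ be the largest integer strictly less than $t$. The space $\Lambda^t$ consists of functions with bounded derivatives up to order $j$, those of order $j$ being Hölder of exponent $t-j$. Thus $\Lambda^1$ is the Lipschitz class. For vectors and matrices, the $\Lambda^t$ norm is the largest norm of an entry.

We shall use the set

$$\mathcal K=\{e_1\}\cup\{e_1\pm e_i: i\ge2\}\cup\{e_1+e_i+e_j:2\le i<j\}.$$

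Every $\nu\in\mathcal K$ has $\nu_1=1$. The numbers $\nu\cdot w$, $\nu\in\mathcal K$, determine a vector $w$. The numbers $\nu\cdot A\nu$ determine a symmetric matrix $A$: one finds first $A_{11}$, then $A_{1i}$ and $A_{ii}$, then $A_{ij}$.

## 1) Determination of $a$ and $m$ by the stationary density

Under $A_1$, with a locally bounded drift, every probability measure solving (0-2) has a continuous, strictly positive density. This density belongs to $W^{1,s}_{loc}$ for all $s<\infty$ (see [Bogachev et al. 2015], Ch. 1).

A subset of $C_b(R^d)$, with the supremum norm, is *residual* if its complement is contained in a countable union of closed sets with empty interior. Such a set is dense, so it contains inputs of arbitrarily small amplitude.

**Theorem 1-1** (identification from one density)

Let $d\ge2$. There is a residual set $\mathcal G\subset C_b(R^d)$ with the following property. Let $u\in\mathcal G$. Let $(a,m)$ and $(a',m')$ satisfy $A_1$, have locally Hölder drifts, and have a common stationary density under the input $u$. Then:

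(i) $a=a'$.

(ii) If $m-m'$ is locally Lipschitz, in particular under $A_2$, then $m=m'$.

(iii) If the two pairs also have a common stationary density under the input $0$, then $m=m'$. #

The proof is local. Fix a ball $B$ and an integer $R\ge2$. Call a triple $(a,m,p)$ *admissible for $u$* if $p\in W^{1,2}_{loc}(B)$ solves (0-2) in $B$ and, on $B$,

$$\|a\|_{\Lambda^{1+1/R}}\le R,\qquad \|m\|_{\Lambda^{1/R}}\le R,\qquad a\ge I/R,\qquad 1/R\le p\le R.$$

The next lemma is an elementary case of two-scale convergence (see [Allaire 1992]).

**Lemma 1-1** (response to a rapid oscillation)

Let $(a_k,m_k,p_k)$ be admissible for uniformly bounded inputs $u_k$. Along a subsequence, $a_k\to a$ in $C^1$, $m_k\to m$ uniformly, and $p_k\to p$ in $L^2(B)$ and weakly in $W^{1,2}_{loc}(B)$. Moreover:

(a) If $u_k\to u$ uniformly, then $(a,m,p)$ is admissible for $u$.

(b) Suppose $u_k(x)=u_0(x)+U(kx)$, where $U(y)=\sum_\xi\hat U(\xi)e^{i\xi\cdot y}$ is a real trigonometric polynomial. Then for every $\xi\in Z^d\setminus\{0\}$,

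$$e^{-ik\xi\cdot x}\nabla p_k\ \rightharpoonup\ \frac{2\hat U(\xi)\,\xi_1\,p}{\xi\cdot a\xi}\,\xi\qquad\text{weakly in }L^2_{loc}(B). \tag{1-1}$$
#

**Proof**

Test the equation against $\chi^2p_k$, with $\chi\in C_c^\infty(B)$. This shows that $\nabla p_k$ is bounded in $L^2_{loc}$. The theorems of Rellich and Arzelà–Ascoli give the subsequence, and (a) follows by passing to the limit.

For (b), let $G$ be a weak limit point of the left side of (1-1), and put $\psi=\chi e^{-ik\xi\cdot x}$. Divide the identity $\int\partial_ip_k\,\partial_j\psi=\int\partial_jp_k\,\partial_i\psi$ by $k$. In the limit $\xi_jG_i=\xi_iG_j$, so $G$ is parallel to $\xi$.

Next divide by $k$ the equation

$$\int\big(\tfrac12a_k\nabla p_k-(b_k+u_ke_1)p_k\big)\cdot\nabla\psi=0.$$

The functions $b_kp_k$, $u_0p_k$ and $p_k$ converge in $L^2$. The Riemann–Lebesgue lemma therefore gives $\frac12\xi\cdot aG=\hat U(\xi)\xi_1p$. These two facts determine $G$. #

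**Proof of Theorem 1-1**

Let $B$ have rational radius and rational centre $x_0$, and let $\nu\in\mathcal K$. Writing $w=m-m'$, define three sets of inputs.

- $u\in F_1$ if there are triples $(a,m,p)$ and $(a',m',p)$, admissible for $u$, with $|\nu\cdot(a-a')(x_0)\nu|\ge1/R$.
- $u\in F_2$ if there are triples $(a,m,p)$ and $(a,m',p)$, admissible for $u$, such that $w$ is $R$-Lipschitz and $|\nu\cdot w(x_0)|\ge1/R$.
- $u\in F_3$ if there are triples $(a,m,p)$, $(a,m',p)$ admissible for $u$, and triples $(a,m,p^0)$, $(a,m',p^0)$ admissible for $0$, with $|\nu\cdot w(x_0)|\ge1/R$.

These sets are closed by Lemma 1-1(a). Let $\mathcal G$ be the complement of their union over the countably many $(B,\nu,R)$. Any failure of (i), (ii) or (iii) places $u$ in one of them, by continuity of the coefficients and the properties of $\mathcal K$.

It remains to show that each set has empty interior. Suppose one of them contains the closed ball of centre $u_0$ and radius $\varepsilon$. For a trigonometric polynomial $U$ with $|U|\le\varepsilon$, it then contains all the inputs $u_0+U(k\,\cdot)$. Take corresponding triples, indexed by $k$, and apply Lemma 1-1 along a common subsequence. The inequality imposed at $x_0$ passes to the limit.

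*The set $F_1$.* Take $U(y)=\varepsilon\cos(\nu\cdot y)$. Formula (1-1) with $\xi=\nu$ holds for both $a$ and $a'$. Hence $\nu\cdot a\nu=\nu\cdot a'\nu$ almost everywhere, and by continuity at $x_0$. This is a contradiction.

*The set $F_3$.* Take the same $U$. Subtracting equations gives $\operatorname{div}(w_kp_k)=\operatorname{div}(w_kp^0_k)=0$. Test the second identity against $\chi p_k/p_k^0$ and use the first. We get $w_k\cdot\nabla(p_k/p^0_k)=0$, that is,

$$w_k\cdot\nabla p_k/p_k=w_k\cdot\nabla p^0_k/p^0_k .$$

Multiply by $e^{-ik\nu\cdot x}$. By (1-1), the left side tends in distributions to $\varepsilon(\nu\cdot w)/(\nu\cdot a\nu)$, and the right side tends to $0$. This is again a contradiction.

*The set $F_2$.* Now $\operatorname{div}(w_kp_k)=0$ gives

$$f_k:=w_k\cdot\nabla p_k/p_k=-\operatorname{div}w_k,\qquad |f_k|\le dR.$$

By (1-1), for $\xi\ne0$, the functions $e^{-ik\xi\cdot x}f_k$ tend in distributions to $\hat U(\xi)\mu_x(\xi)$, where

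$$\mu_x(\xi)=\frac{2\xi_1\,(\xi\cdot w(x))}{\xi\cdot a(x)\xi}.$$

Let $\Psi$ be a Fejér kernel, which is an even non-negative trigonometric polynomial of mean one. Pass to the limit in the inequality $|f_k(x)(\Psi(kx)-1)|\le dR(\Psi(kx)+1)$. This yields

$$\Big|\sum_{\xi\ne0}\hat\Psi(\xi)\hat U(\xi)\mu_x(\xi)\Big|\le2dR$$

almost everywhere, hence at $x_0$. Put $\mu=\mu_{x_0}$ and let the order of $\Psi$ tend to infinity:

$$\Big|\sum_{\xi\ne0}\hat U(\xi)\mu(\xi)\Big|\le2dR. \tag{1-2}$$

The function $\mu$ depends on $U$ through the limiting coefficients. However, it is always even and homogeneous of degree zero, and $\mu(e_2)=0$. Also $|\mu(\nu)|\ge c>0$, and $\mu$ is $C$-Lipschitz on the unit sphere, where $c$ and $C$ depend only on $d$ and $R$. We construct one $U$ which violates (1-2) for every such $\mu$.

Let $\lambda$ and $L$ be large integers. For $1\le j\le2L$, put $\nu^j=\nu$ if $j$ is even and $\nu^j=e_2$ if $j$ is odd. Define $P_0=1$ and

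$$P_j(y)=\prod_{i\le j}\frac{1+\cos(\lambda^i\nu^i\cdot y)}2,\qquad D_j=P_{j-1}\cos(\lambda^j\nu^j\cdot y)=2P_j-P_{j-1},$$

$$U=\frac\varepsilon3\sum_{j=1}^{2L}(-1)^jD_j .$$

At each point the sequence $P_j$ is non-increasing with values in $[0,1]$. Its alternating sums are thus bounded by one, and $|U|\le\varepsilon$.

The Fourier coefficients of $D_j$ are non-negative and sum to $D_j(0)=1$. They are carried by frequencies of the form $\pm\lambda^j(\nu^j+O(1/\lambda))$. Therefore

$$\sum_{\xi\ne0}\hat U(\xi)\mu(\xi)=\frac\varepsilon3\sum_{j=1}^{2L}(-1)^j\big(\mu(\nu^j)+O(1/\lambda)\big)=\frac{\varepsilon L}3\big(\mu(\nu)+O(1/\lambda)\big),$$

with constants depending only on $d$ and $R$. Choosing first $\lambda$ and then $L$ large contradicts (1-2). #

**Remark 1-1**

The last step rests on the fact that a non-constant homogeneous Fourier multiplier is unbounded in the supremum norm (see [de Leeuw and Mirkil 1964]). A related phenomenon is the existence of bounded functions which are not divergences of Lipschitz fields [McMullen 1998]. The use of rapidly increasing frequencies to imitate a martingale is borrowed from [Bourgain 1983].

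The exponent in $A_2$ cannot be lowered, and the input cannot be taken Hölder.

**Theorem 1-2** (sharpness)

Let $(a,m)$ satisfy $A_1$–$A_2$ and have a stationary density $p$ under a bounded measurable input $u$. Then $p$ is also stationary for a pair $(a,m+w)$, where $w\ne0$ has compact support and is Hölder of every exponent less than one. If $u$ is Hölder on some ball, $w$ can be taken continuously differentiable. #

**Proof**

Take $w=J/p$, with $J\ne0$ smooth, divergence free and compactly supported. The first claim holds because $p$ is positive and belongs to $W^{1,s}_{loc}$ for all $s$. On a ball where $u$ is Hölder, $p$ is continuously differentiable ([Gilbarg and Trudinger 1983], section 8.11). For the second claim, take $J$ supported in that ball. #

Theorem 1-1 gives a multidimensional counterpart of Banon's consistency results, with $\sigma(\cdot)$ unknown and non-constant. Write $G_{a,m}\psi=\frac12\sum a_{ij}\partial_i\partial_j\psi+m\cdot\nabla\psi$. Let $\{\psi_j\}\subset C_c^\infty$ be a sequence which is $C^2$-dense among the test functions of every ball centred at the origin with integer radius.

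**Corollary 1-1** (convergence with probability one)

Let $u\in\mathcal G$. Let $\Theta_0$ be a set of pairs satisfying $A_1$–$A_2$, compact for locally uniform convergence and containing the true pair. Suppose that $\pi_t=t^{-1}\int_0^t\delta_{X_s}ds$ converges weakly, with probability one, to a stationary density $p$. Let $(\hat a_t,\hat m_t)$ minimize over $\Theta_0$

$$\sum_j2^{-j}\min\Big(1,\Big|\int(G_{a,m}\psi_j+u\,\partial_1\psi_j)\,d\pi_t\Big|\Big).$$

Then, with probability one, $(\hat a_t,\hat m_t)$ converges locally uniformly to the true pair. #

**Proof**

For each $j$, the integrands form a compact subset of $C_b(R^d)$. Hence the criterion converges, uniformly on $\Theta_0$, to the same expression with $p$ in place of $\pi_t$. This limit is continuous on $\Theta_0$. By Theorem 1-1 it vanishes only at the true pair, so every limit point of the minimizers is the true pair. #

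For smoother coefficients, ellipticity can be replaced by an assumption on the density.

**Theorem 1-3** (degenerate noise)

There is a residual set of inputs $u\in C_b(R^d)$ with the following property. Let $(a,m)$ and $(a',m')$ be of class $C^4$, with $a$ and $a'$ possibly singular. If they have a common locally Hölder stationary density $p$ under $u$, then they coincide on $\{p>0\}$. #

**Proof**

Define $F_1$ and $F_2$ as before, with a new meaning of "admissible". The coefficients now have $\Lambda^4(B)$ norms at most $R$, and $p$ solves (0-2) in $B$ with $p\ge1/R$ and $\|p\|_{\Lambda^{1/R}(B)}\le R$. These sets are closed by the Arzelà–Ascoli theorem. Outside their union, we get first $a=a'$ and then $m=m'$ on $\{p>0\}$.

Suppose that one of the sets contains $u_k=u_0+\varepsilon\cos\theta$, where $\theta=k\nu\cdot x$, for all $k$. Take corresponding triples, and put $G=G_{a_k,m_k}$ and $M=G-G_{a'_k,m'_k}$. Then $\int p_kM\psi=0$ for all $\psi\in C^2_c(B)$. Expand

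$$e^{i\theta}G(\chi e^{-i\theta})=k^2g_2\chi+kg_1\chi+G\chi,\qquad e^{i\theta}M(\chi e^{-i\theta})=k^2\mu_2\chi+k\mu_1\chi+M\chi .$$

Here $g_2=-\frac12\nu\cdot a_k\nu$ and $g_1\chi=-i(\nu\cdot a_k\nabla\chi+\nu\cdot m_k\chi)$. The terms $\mu_2$ and $\mu_1$ are formed in the same way from the differences of the coefficients.

Fix a smooth $\chi\ge0$, $\chi\ne0$, supported so near $x_0$ that the quantity bounded below by $1/R$ at $x_0$ stays above $1/2R$ on its support. This choice is independent of $k$.

For $F_1$, put

$$\chi_0=g_2\chi/\mu_2,\qquad\chi_1=(g_1\chi-\mu_1\chi_0)/\mu_2,\qquad\tilde\chi=\chi_0+\chi_1/k.$$

For $F_2$, we have $\mu_2=0$, and $\mu_1$ is multiplication by $-i\nu\cdot w_k$. Put

$$\chi_0=g_2\chi/\mu_1,\qquad\chi_1=(g_1\chi-M\chi_0)/\mu_1,\qquad\tilde\chi=k\chi_0+\chi_1.$$

In both cases $\chi_0$ and $\chi_1$ are bounded in $C^2$, and $G(\chi e^{-i\theta})-M(\tilde\chi e^{-i\theta})$ is bounded uniformly in $k$. Hence $\int p_kG(\chi e^{-i\theta})=O(1)$.

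On the other hand, along a subsequence on which $p_k\to p$ uniformly, (0-2) gives

$$\int p_kG(\chi e^{-i\theta})=-\int p_ku_k\,\partial_1(\chi e^{-i\theta})=ik\Big(\frac\varepsilon2\int\chi p+o(1)\Big).$$

This is a contradiction. #

## 2) The stationary density under an oscillating input

From now on the state space is the torus $(R/2\pi Z)^d$, $d\ge2$, with its measure normalized to one. Fix $\beta>0$ and $R\ge2$. Let $\Theta$ be the set of pairs satisfying

$A_3$: $\|a\|_{\Lambda^{\beta+1}}\le R$, $\ \|m\|_{\Lambda^\beta}\le R$, $\ a\ge I/R$.

Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $d$, $\beta$, $R$ and the exponents of the norms involved.

Let $K_h$ be the Fourier multiplier $\phi(h\xi)$, where $\phi$ is smooth and even, equals $1$ for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. It is a kernel smoother of bandwidth $h$. For $t>0$, the Zygmund space $Z^t$ has norm $\|f\|_\infty+\sup_hh^{-t}\|f-K_hf\|_\infty$.

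We use Bernstein's inequalities and the following standard facts (see [Bahouri, Chemin and Danchin 2011], Ch. 2).

- $Z^t$ contains $\Lambda^t$, with equality for non-integer $t$. It is an algebra, stable under composition with smooth functions, and $\nabla$ maps $Z^{t+1}$ into $Z^t$.
- $K_h$ is uniformly bounded on $L^s$ and on $Z^t$.
- If the spectrum of $f$ lies in $\{|\xi|\ge k/2\}$, then $\|f\|_{W^{-j,s}}\lesssim k^{-j}\|f\|_s$.

The inequalities of Young and Hölder also give, for $s\ge2$,

$$\|K_h(fg)\|_2\lesssim h^{-d/s}\|f\|_2\|g\|_s. \tag{2-1}$$

**Lemma 2-1** (estimates uniform in the input)

Let $(a,m)\in\Theta$, let $v$ be a measurable vector field with $|v|\le1$, and put $\mathcal L=\mathcal L_{a,b+v}$. The stationary density $p$ is unique, and $1\lesssim p\lesssim1$. For $2\le s<\infty$ and $f\in W^{1,s}$,

$$\|f\|_s\lesssim\|\mathcal Lf\|_{W^{-2,s}}+\Big|\int f\Big|,\qquad \|f\|_{W^{1,s}}\lesssim\|\mathcal Lf\|_{W^{-1,s}}+\Big|\int f\Big|. \tag{2-2}$$

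In particular $\|\nabla p\|_s\lesssim1$. #

**Proof**

Existence and uniqueness are classical. The bounds on $p$ follow from Harnack's inequality ([Gilbarg and Trudinger 1983], Theorem 8.20).

Let $G=G_{a,m+v}$ be the adjoint of $\mathcal L$, and let $t=s/(s-1)$. By the $L^t$ theory (same reference, Ch. 9), $G:W^{2,t}\to L^t$ is Fredholm of index zero, and

$$\|F\|_{W^{2,t}}\lesssim\|GF\|_t+\|F\|_t.$$

Its kernel consists of the constants, by regularity and the strong maximum principle. Its range is therefore the annihilator of $p$.

When $\int F=0$, the term $\|F\|_t$ can be dropped, uniformly in the coefficients. Otherwise there are $F_j$ of mean zero with $\|F_j\|_t=1$ and $G_jF_j\to0$. Along a subsequence, the matrices converge uniformly and the drifts converge weakly-$*$ in $L^\infty$. Also $F_j$ converges weakly in $W^{2,t}$ and strongly in $W^{1,t}$. The limit is a non-zero function of mean zero annihilated by an elliptic operator with bounded drift, which is impossible.

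Thus for $g\in L^t$ there is $F$ with $GF=g-\int gp$ and $\|F\|_{W^{2,t}}\lesssim\|g\|_t$. The identity

$$\int fg=\langle\mathcal Lf,F\rangle+\int f\int gp$$

gives the first inequality in (2-2). The second follows from the first and the standard estimate $\|f\|_{W^{1,s}}\lesssim\|\operatorname{div}(a\nabla f)\|_{W^{-1,s}}+\|f\|_s$. #

Let $N$ be the number of elements of $\mathcal K$. For an integer $k\ge1$, put $\theta_\nu=k\nu\cdot x$ and

$$u_k=\frac1N\sum_{\nu\in\mathcal K}\sin\theta_\nu. \tag{2-3}$$

Let $p^k$ and $p^0$ be the stationary densities under the inputs $u_k$ and $0$. By Schauder's estimates, $p^0$ is bounded in $Z^{\beta+1}$. (For integer $\beta$, interpolate the estimates for $\operatorname{div}(a\nabla\cdot)$ between neighbouring non-integer orders.) Hence the functions

$$c_\nu=-\frac{2p^0}{N\,\nu\cdot a\nu}$$

are bounded in $Z^{\beta+1}$ and bounded away from zero. Put $\gamma=\frac12\min(\beta,1)$.

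**Lemma 2-2** (expansion of the density)

For $2\le s<\infty$,

$$p^k-p^0=\frac1k\sum_{\nu\in\mathcal K}c_\nu\cos\theta_\nu+\rho,\qquad\|\nabla\rho\|_s\lesssim k^{-1},\qquad\|\rho\|_s\lesssim k^{-1-\gamma}.$$
#

**Proof**

Let $\mathcal L=\mathcal L_{a,b+u_ke_1}$. We have $\mathcal L(p^k-p^0)=\partial_1(u_kp^0)$. Direct calculation then gives

$$\mathcal L\rho=\sum_\nu\operatorname{div}(H_\nu\sin\theta_\nu)-\frac1k\operatorname{div}F,$$

where

$$H_\nu=\frac{p^0}Ne_1+\frac12c_\nu a\nu,\qquad F=\sum_\nu\Big(\frac12a\nabla c_\nu-c_\nu b-c_\nu u_ke_1\Big)\cos\theta_\nu .$$

The choice of $c_\nu$ makes $\nu\cdot H_\nu=0$. Let $H'_\nu=K_{4/k}H_\nu$. Then $\|H_\nu-H'_\nu\|_\infty\lesssim k^{-1-\gamma}$, and still $\nu\cdot H'_\nu=0$. Therefore

$$\operatorname{div}(H'_\nu\sin\theta_\nu)=(\operatorname{div}H'_\nu)\sin\theta_\nu.$$

This function is bounded and has its spectrum in $\{|\xi|\ge k/2\}$. So the first term of $\mathcal L\rho$ is $O(k^{-1})$ in $W^{-1,s}$ and $O(k^{-1-\gamma})$ in $W^{-2,s}$.

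A product $\sin\theta_{\nu'}\cos\theta_\nu$ has no constant term. Thus $F$ is a finite sum of terms $fe^{ik\xi\cdot x}$, with $\xi\in Z^d\setminus\{0\}$ and $f$ bounded in $Z^\gamma$. Splitting $f$ into $K_{4/k}f$ and a remainder gives $\|F\|_{W^{-1,s}}\lesssim k^{-\gamma}$. Also $\|F\|_\infty\lesssim1$. Hence $k^{-1}\operatorname{div}F$ obeys the same two bounds as the first term.

Finally $\int\rho=-k^{-1}\sum_\nu\int c_\nu\cos\theta_\nu=O(k^{-2})$. The result follows from (2-2). #

## 3) Estimation of $a$ and $m$

The input (2-3) moves information on the coefficients to the neighbourhoods of the frequencies $k\nu$, much as in structured illumination microscopy [Gustafsson 2000]. After demodulation, the real part of the signal gives the diffusion matrix, and the imaginary part gives the drift.

For a real distribution $E$, define

$$T_\nu E=K_h(e^{-i\theta_\nu}E),\qquad\mathcal N(E)=\sum_{\nu\in\mathcal K}\Big(\frac1{kh}\|\operatorname{Re}T_\nu E\|_2+\|\operatorname{Im}T_\nu E\|_2\Big).$$

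**Lemma 3-1** (stability)

Let $A$ be a symmetric matrix field and $w$ a vector field with $\|A\|_{Z^{\beta+1}}+\|w\|_{Z^\beta}\lesssim1$. Put

$$D=h^{-1}\|A\|_2+\|w\|_2,\qquad E=\mathcal L_{A,w}(p^k-p^0).$$

There are constants $\kappa\ge8$ and $h_0>0$ such that, for $kh\ge\kappa$ and $h\le h_0$,

$$D\lesssim\mathcal N(E)+h^\beta,\qquad\mathcal N(E)\lesssim D+h^\beta,\qquad\mathcal N(\mathcal L_{A,w}p^0)\lesssim k^{1-\beta}.$$
#

**Proof**

Assume $kh\ge8$. For a vector field $F$,

$$T_\nu\operatorname{div}F=(\operatorname{div}+ik\nu\cdot)K_h(e^{-i\theta_\nu}F),\qquad\text{so}\quad\|T_\nu\operatorname{div}F\|_2\lesssim k\|K_h(e^{-i\theta_\nu}F)\|_2. \tag{3-1}$$

For $\xi\in Z^d\setminus\{0\}$ we have $K_h(e^{ik\xi\cdot x}K_{4/k}f)=0$. Consequently

$$\|K_h(e^{ik\xi\cdot x}f)\|_2\lesssim k^{-t}\|f\|_{Z^t}. \tag{3-2}$$

The third assertion follows from (3-1) and (3-2), because $\frac12A\nabla p^0-wp^0$ is bounded in $Z^\beta$.

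For the other two, put $c_{-\nu}=c_\nu$ and $F_\xi=\frac12A\nabla c_\xi-wc_\xi$. Lemma 2-2 gives

$$E=\sum_{\xi\in\pm\mathcal K}\operatorname{div}\Big[e^{ik\xi\cdot x}\Big(\frac i4c_\xi A\xi+\frac1{2k}F_\xi\Big)\Big]+\mathcal L_{A,w}\rho .$$

We apply $T_\nu$ to each term. The fields $c_\xi A\xi$ are bounded in $Z^{\beta+1}$, and the $F_\xi$ are bounded in $Z^\beta$. By (3-1) and (3-2), each term with $\xi\ne\nu$ contributes $O(k^{-\beta})$, hence $O(h^\beta)$, in $L^2$.

For the remainder, use (3-1), (2-1) with $s=2d/\gamma$, and Lemma 2-2:

$$\|T_\nu\mathcal L_{A,w}\rho\|_2\lesssim kh^{-\gamma/2}\big(k^{-1}\|A\|_2+k^{-1-\gamma}\|w\|_2\big)\lesssim h^{\gamma/2}D.$$

The term $\xi=\nu$ contributes exactly

$$\Big[-\frac k4K_h(c_\nu\,\nu\cdot A\nu)+\frac1{2k}\operatorname{div}K_hF_\nu\Big]+i\Big[\frac14\operatorname{div}K_h(c_\nu A\nu)+\frac12K_h(\nu\cdot F_\nu)\Big].$$

Removing $K_h$ from $c_\nu\,\nu\cdot A\nu$ costs $O(h^{\beta+1})$. Removing it from $c_\nu\,\nu\cdot w$ costs $O(h^\beta)$. With errors measured in $L^2$, we obtain

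$$\frac1{kh}\operatorname{Re}T_\nu E=-\frac{c_\nu\,\nu\cdot A\nu}{4h}+O\Big(\big((kh)^{-2}+h^{\gamma/2}\big)D+h^\beta\Big),$$

$$\operatorname{Im}T_\nu E=-\frac{c_\nu\,\nu\cdot w}2+O\Big(h^{-1}\|A\|_2+h^{\gamma/2}D+h^\beta\Big).$$

These formulas prove $\mathcal N(E)\lesssim D+h^\beta$.

For the converse, recall that $|c_\nu|\gtrsim1$ and that $\mathcal K$ determines matrices and vectors. The first formula bounds $h^{-1}\|A\|_2$, and the second then bounds $\|w\|_2$. Together they give

$$D\lesssim\mathcal N(E)+\big((kh)^{-2}+h^{\gamma/2}\big)D+h^\beta.$$

The middle term is absorbed when $\kappa$ is large and $h_0$ is small. #

We now define the estimates. Let $\pi^k$ and $\pi^0$ be the empirical measures of independent readings from $p^k$ and $p^0$. With one input, all $n$ readings come from $p^k$. With two inputs, $\lfloor n/2\rfloor$ come from each density.

For a candidate $\vartheta=(a,m)\in\Theta$, form the residuals

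$$E_1(\vartheta)=\mathcal L_{K_ha,K_hb}\,\pi^k-\partial_1(u_k\pi^k),\qquad E_2(\vartheta)=E_1(\vartheta)-\mathcal L_{K_ha,K_hb}\,\pi^0 .$$

With $i$ inputs, $i=1,2$, let $\hat\vartheta=(\hat a,\hat m)$ be a measurable minimizer of $\mathcal N(E_i(\vartheta))$ over $\Theta$. The criterion is convex and continuous, and $\Theta$ is convex and compact in $C^1\times C^0$. Put

$$\varepsilon_n=n^{-1/(2+d/\beta+4/\beta)},\qquad\delta_n=n^{-1/(2+d/\beta+4/(\beta-1))},$$

where $\delta_n$ is defined for $\beta>1$.

**Theorem 3-1** (rates of convergence)

The following bounds hold for large $n$, uniformly over true pairs in $\Theta$.

(i) With two inputs, any $\beta>0$, $h=\varepsilon_n^{1/\beta}$ and $k=\lceil\kappa/h\rceil$:

$$\mathbb E\|\hat m-m\|_2\lesssim\varepsilon_n,\qquad\mathbb E\|\hat a-a\|_2\lesssim\varepsilon_n^{1+1/\beta}.$$

(ii) With one input, $\beta>1$, $h=\delta_n^{1/\beta}$ and $k=\lceil\delta_n^{-1/(\beta-1)}\rceil$:

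$$\mathbb E\|\hat m-m\|_2\lesssim\delta_n,\qquad\mathbb E\|\hat a-a\|_2\lesssim\delta_n^{1+1/\beta}.$$
#

**Proof**

In both cases $kh\ge\kappa$ and $h\le h_0$ for large $n$. Denote the true pair by $\vartheta_*=(a_*,m_*)$. For a candidate $\vartheta$, put

$$A=K_ha-a_*,\qquad w=K_hb-b_*.$$

These satisfy the hypothesis of Lemma 3-1. Let $D(\vartheta)$ and $E(\vartheta)$ be the quantities defined there, and put

$$\Delta=\sup_{\vartheta\in\Theta}\mathcal N\big(E_i(\vartheta)-E(\vartheta)\big).$$

If the empirical measures are replaced by the true densities, $E_2(\vartheta)$ becomes $E(\vartheta)$. Likewise $E_1(\vartheta)$ becomes $E(\vartheta)+\mathcal L_{A,w}p^0$. By Lemma 3-1, the extra term contributes $O(k^{1-\beta})$ to $\Delta$.

It remains to bound the effect of $\zeta=\pi^k-p^k$; that of $\pi^0-p^0$ is treated in the same way. Only the Fourier coefficients of $\zeta$ within distance $4/h$ of the points $k\nu$ and $k(\nu\pm\nu')$, with $\nu,\nu'\in\mathcal K$, enter the criterion. Let $\Pi$ be the projection on these frequencies. There are $O(h^{-d})$ of them, and all have size $O(k)$.

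By (3-1), the contribution of $\zeta$ is $O(k^2\|\Pi\zeta\|_2)$, uniformly in $\vartheta$. Each Fourier coefficient of $\zeta$ has mean zero and variance $O(1/n)$. Hence

$$\mathbb E\Delta\lesssim k^2(nh^d)^{-1/2}+1_{\{i=1\}}k^{1-\beta}. \tag{3-3}$$

Now $D(\vartheta_*)\lesssim h^\beta$. By Lemma 3-1 and the minimizing property,

$$D(\hat\vartheta)\lesssim\mathcal N(E(\hat\vartheta))+h^\beta\le\mathcal N(E(\vartheta_*))+2\Delta+h^\beta\lesssim\Delta+h^\beta .$$

Since $\hat\vartheta\in\Theta$, it follows that

$$h^{-1}\|\hat a-a_*\|_2+\|\hat b-b_*\|_2\lesssim\Delta+h^\beta.$$

The same bound holds for $\|\hat m-m_*\|_2$, because

$$\hat m-m_*=K_h(\hat b-b_*)+\tfrac12\operatorname{div}K_h(\hat a-a_*)+O(h^\beta).$$

With the stated choices of $h$ and $k$, the right side of (3-3) is $O(h^\beta)$. #

**Remark 3-1**

The estimates use the data only through $O(h^{-d})$ running averages, and do not use the order of the readings.

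Independence served only to bound the variances of these averages. The bounds $1\lesssim p\lesssim1$ give a uniform Poincaré inequality, hence the condition $G_2$ of [Banon 1976] with uniform constants. Theorem 3-1 therefore also holds for readings taken at a fixed spacing along one stationary record per input, with constants depending on the spacing.

## 4) Lower bounds

In this section the experimenter is given more freedom. The term $ue_1$ in (0-1) may be replaced by any measurable vector field $v$ with $|v|\le1$.

Let $p$ and $p'$ be the stationary densities of two pairs in $\Theta$ under the same $v$, with operators $\mathcal L$ and $\mathcal L'$. Since $\mathcal L'(p-p')=(\mathcal L'-\mathcal L)p$, Lemma 2-1 bounds their Kullback divergences:

$$KL(p,p')+KL(p',p)\lesssim\|p-p'\|_2^2\lesssim\|(\mathcal L'-\mathcal L)p\|^2_{W^{-2,2}}. \tag{4-1}$$

Both proofs below use the same perturbations. Fix a smooth $\psi\ne0$ supported in the unit ball. Take $M\asymp h^{-d}$ balls $B_j=B(x_j,h)$ whose doubles are disjoint. For a small constant $\eta>0$ and $\omega\in\{0,1\}^M$, put

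$$\psi_j(x)=\eta h^{\beta+1}\psi\Big(\frac{x-x_j}h\Big),\qquad\psi_\omega=\sum_j\omega_j\psi_j,\qquad J_\omega=(\partial_2\psi_\omega,-\partial_1\psi_\omega,0,\dots,0).$$

Then $\operatorname{div}J_\omega=0$, $\|\psi_\omega\|_{\Lambda^{\beta+1}}\lesssim\eta$, and $\|J_\omega\|_\infty\lesssim\eta h^\beta$.

An *adaptive design* chooses an input $v_i$ before each reading, as a measurable and possibly randomized function of the earlier readings. Given the past, the $i$-th reading is drawn from the stationary density under $v_i$. Put $\ell_n=1$ if $d\ge3$, and $\ell_n=\log n$ if $d=2$.

**Theorem 4-1** (any number of inputs)

Let $\beta>0$ and let $n$ be large. For every adaptive design and all estimates,

$$\sup_\Theta\mathbb E\|\hat m-m\|_2\gtrsim(n\ell_n)^{-\beta/(2\beta+d+4)},\qquad\sup_\Theta\mathbb E\|\hat a-a\|_2\gtrsim(n\ell_n)^{-(\beta+1)/(2\beta+d+4)}.$$

The first bound holds even if $a=I$ is known. #

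**Proof**

We use Assouad's method, which tolerates adaptive designs (compare [Arias-Castro, Candès and Davenport 2013]). Let $h=(n\ell_n)^{-1/(2\beta+d+4)}$.

For the first bound, take $a=I$ and $m=J_\omega$. For the second, take $a=(1+\psi_\omega)I$ and $b=0$, so that $m=\frac12\nabla\psi_\omega$. Both families lie in $\Theta$ for small $\eta$.

Let $\omega^j$ be $\omega$ with its $j$-th entry changed. We have

$$\operatorname{div}(J_\omega f)=\operatorname{div}\big(\psi_\omega(-\partial_2f,\partial_1f,0,\dots,0)\big).$$

So in both families, passing from $\omega$ to $\omega^j$ changes $\mathcal Lf$ by $\operatorname{div}(\psi_jQ\nabla f)$, where $Q$ is a constant matrix of norm at most one.

For $\varphi\in W^{1,2}$,

$$\|\varphi\|_{L^2(B_j)}\lesssim h\sqrt{\ell_n}\,\|\varphi\|_{W^{1,2}}.$$

For $d\ge3$ this follows from the inequalities of Hölder and Sobolev. For $d=2$, use $\|\varphi\|_s\le C\sqrt s\,\|\varphi\|_{W^{1,2}}$ with $s=\log(1/h)$.

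By duality and (4-1), for every input $v$,

$$KL(p_{\omega,v},p_{\omega^j,v})\lesssim\|\psi_j\nabla p_{\omega,v}\|^2_{W^{-1,2}}\lesssim\eta^2h^{2\beta+4}\ell_n\int_{B_j}|\nabla p_{\omega,v}|^2 .$$

By Lemma 2-1, the sum over $j$ of these integrals is bounded uniformly in $v$.

Let $P_\omega$ be the law of the whole experiment. The chain rule for divergences gives, for small $\eta$,

$$\sum_jKL(P_\omega,P_{\omega^j})=\sum_{i=1}^n\mathbb E_\omega\sum_jKL(p_{\omega,v_i},p_{\omega^j,v_i})\le C\eta^2nh^{2\beta+4}\ell_n\le M/2.$$

By the inequalities of Pinsker and Jensen, the average over $\omega$ and $j$ of the total variation distances $TV(P_\omega,P_{\omega^j})$ is at most $1/2$.

In the first family,

$$\mathbb E_\omega\int_{B_j}|\hat m-J_\omega|+\mathbb E_{\omega^j}\int_{B_j}|\hat m-J_{\omega^j}|\ge\|J_\omega-J_{\omega^j}\|_1\big(1-TV(P_\omega,P_{\omega^j})\big),$$

and $\|J_\omega-J_{\omega^j}\|_1\asymp\eta h^{\beta+d}$. Sum over $j$ and average over $\omega$. The average $L^1$ risk, and hence the maximal $L^2$ risk, is at least of order $h^\beta$.

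In the second family, the same argument with $\|\psi_j\|_1\asymp\eta h^{\beta+1+d}$ gives $h^{\beta+1}$. #

With a single input, the perturbation can be adjusted to the one density that is observed. This produces a slower rate.

**Theorem 4-2** (one input)

Let $n$ be large, and let all $n$ readings be independent and taken under one deterministic input $v$, which may depend on $n$. For every estimate, even if $a=I$ is known,

$$\sup_\Theta\mathbb E\|\hat m-m\|_2\gtrsim\delta_n\quad\text{if }\beta>1,\qquad\sup_\Theta\mathbb E\|\hat m-m\|_2\gtrsim1\quad\text{if }\beta<1.$$

The constants do not depend on $v$. #

**Proof**

Let $p$ be the stationary density for $a=I$, $m=0$ and the input $v$. Then $\frac12\Delta p=\operatorname{div}(vp)$, and $vp$ is bounded. The dyadic block of $p$ at frequency $2^j$ is therefore $O(2^{-j})$ in the supremum norm. Hence $p$ and $g=1/p$ are bounded in $Z^1$, uniformly in $v$.

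If $\beta<1$, take a fixed smooth divergence-free $J\ne0$. For small $\eta$, the pair $(I,\eta gJ)$ lies in $\Theta$ and has the stationary density $p$. This proves the second claim.

Now let $\beta>1$. Put $\delta=\delta_n$, $h=\delta^{1/\beta}$ and $k=\delta^{-1/(\beta-1)}$, and define

$$g_k=K_{1/k}g,\qquad r=g-g_k,\qquad m_\omega=g_kJ_\omega.$$

The function $r$ has its spectrum in $\{|\xi|\ge k\}$, and $\|r\|_\infty\lesssim1/k$. In particular $g_k\gtrsim1$ for large $n$.

Summing Bernstein's inequality over dyadic blocks gives $\|g_k\|_{\Lambda^\beta}\lesssim k^{\beta-1}=1/\delta$. Therefore

$$\|m_\omega\|_{\Lambda^\beta}\lesssim\|g_k\|_\infty\|J_\omega\|_{\Lambda^\beta}+\|g_k\|_{\Lambda^\beta}\|J_\omega\|_\infty\lesssim\eta,$$

and $(I,m_\omega)\in\Theta$ for small $\eta$.

Since $J_\omega$ is divergence free, $\operatorname{div}(m_\omega p)=-\operatorname{div}(J_\omega pr)$. Let

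$$f=(K_{8/k}J_\omega)(K_{8/k}p).$$

Its spectrum lies in $\{|\xi|\le k/2\}$, and

$$\|f\|_\infty\lesssim\eta\delta,\qquad\|J_\omega p-f\|_\infty\lesssim\eta k^{-\beta}+\eta\delta/k\lesssim\eta\delta/k.$$

The product $fr$ has its spectrum in $\{|\xi|\ge k/2\}$. Consequently

$$\|J_\omega pr\|_{W^{-1,2}}\lesssim k^{-1}\|fr\|_2+\|(J_\omega p-f)r\|_2\lesssim\eta\delta k^{-2}.$$

By (4-1) and the definition of $\delta_n$, the laws of the sample satisfy

$$KL(P_\omega,P_0)\lesssim n\eta^2\delta^2k^{-4}=\eta^2h^{-d}\lesssim\eta^2M.$$

The Varshamov–Gilbert lemma provides at least $2^{M/8}$ words $\omega$, including $0$, at mutual Hamming distances at least $M/8$. Since $g_k\gtrsim1$, the corresponding drifts are at mutual $L^2$ distances at least of order $\eta\delta$. For small $\eta$, Fano's method ([Tsybakov 2009], Lemma 2.9 and Theorem 2.5) gives the first claim. #

## 5) Conclusion

Table 5-1 collects the results on the drift. The identification statements hold on $R^d$, under $A_1$, with $a$ unknown. The rates hold on the torus under $A_3$, for independent readings and inputs bounded by one.

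**Table 5-1** (identification and minimax rates, $d\ge2$)

| Inputs | Smoothness of $m$ | Identification | $L^2$ rate for $m$ |
|---|---|---|---|
| one | $\beta<1$ | fails for every bounded input (Th. 1-2) | no convergence (Th. 4-2) |
| one | $\beta=1$ | holds for generic $u$ (Th. 1-1) | not determined here |
| one | $\beta>1$ | holds for generic $u$ (Th. 1-1) | exactly $\delta_n$ (Th. 3-1, 4-2) |
| two or more, possibly adaptive | $\beta>0$ | holds for $0$ and generic $u$ (Th. 1-1) | exactly $\varepsilon_n$ if $d\ge3$; within a power of $\log n$ if $d=2$ (Th. 3-1, 4-1) |

Several questions are left open. What is the rate with one input at the Lipschitz endpoint? Can many inputs gain the logarithm allowed by Theorem 4-1 in the plane? What can be identified when only some coordinates of the state are read?
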